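# Catalyst with a Fixed Budget: from Practice to Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalyst accelerates an optimization method by running it on a sequence of regularized sub-problems. Its theory requires accurate solutions, which costs a logarithmic factor. The variant that works best in practice makes one pass over the data per sub-problem and checks nothing. We analyze Catalyst with such a fixed budget.

For a general class of variance-reduced methods, including SAGA, we prove that one pass suffices if the pass starts at the proximal center, the gradient memory is kept, and the step size is a small constant multiple of $1/L$. For linearly convergent dual methods, including MISO and SDCA, it suffices to reduce the dual suboptimality by a constant factor. In both cases the outer loop is unchanged and the logarithmic overhead disappears, which gives the optimal complexity for ill-conditioned finite sums.

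The heuristic is nevertheless unsafe in general. With SVRG restarted at the proximal center, Catalyst can diverge in dimension one unless every sub-problem receives $\Omega(\log n)$ passes. The one-pass settings published for SAGA and MISO can diverge on quadratics.

## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^p}\ \{f(x)=f_0(x)+\psi(x)\},\tag{1}$$

where $f_0$ is convex and smooth, $\psi$ is proper, closed and convex, and a minimizer $x^*$ exists. The main example is the finite sum

$$f_0(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i\text{ convex and }L\text{-smooth}.\tag{2}$$

The Catalyst scheme of Lin, Mairal and Harchaoui (2018), henceforth LMH, applies a method $\mathcal M$ to the sub-problems

$$h_k(x)=f(x)+\frac\kappa2\|x-y_{k-1}\|^2$$

and obtains the next center $y_k$ by extrapolation. When $f$ is $\mu$-strongly convex, it reduces the cost of incremental methods from $n+L/\mu$ to $n+\sqrt{nL/\mu}$ gradients per digit of accuracy, up to a logarithmic factor.

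LMH leave a gap between the algorithm they analyze and the one they recommend. The first solves each sub-problem until a stopping criterion holds, which is the source of the logarithm. The second makes exactly one pass per sub-problem. It is the most effective variant in their experiments, but it has no guarantee. One pass removes only a constant fraction of the error, while their analysis needs a relative error that vanishes as the problem becomes ill-conditioned.

We show that a fixed budget gives full acceleration for two broad families of methods, and that it can cause divergence outside them. The outcome depends on what $\mathcal M$ carries from one sub-problem to the next. In particular, SAGA, MISO and SVRG have the same linear rate but behave differently under Catalyst.

Section 2 introduces our notion of an inexact step, and Section 3 describes the algorithm. Section 4 proves the convergence results, Section 5 gives the counterexamples, and Section 6 concludes.

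### 1.1 Related Work

Catalyst builds on the accelerated proximal point algorithm of Güler (1992). The related schemes of Frostig et al. (2015) and Shalev-Shwartz and Zhang (2016) also need accurate sub-problem solutions. The scheme of Monteiro and Svaiter (2013), used by Ivanova et al. (2019), tolerates a constant relative error in gradient norm, but changes the outer iteration.

The closest work is RECAPP (Carmon et al., 2022), which removes the logarithm by redesigning Catalyst. It computes two approximate proximal points per iteration and debiases one of them by multilevel Monte Carlo. It also needs a solver that accepts two separate initial points. We borrow its idea of paying for errors with a Bregman divergence that the usual proof discards. Allen-Zhu (2018) applies momentum directly between SVRG epochs. His method allows nonconvex components, uses steps of order $1/(L\sqrt n)$, and has leading cost $n^{3/4}\sqrt{L/\mu}$.

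The optimal finite-sum complexity (Woodworth and Srebro, 2016) is already attained by dedicated algorithms, such as Katyusha (Allen-Zhu, 2017) and the modified SAGA of Zhou et al. (2019). Our contribution is that Catalyst's own outer loop attains it around unmodified gradient estimators. To our knowledge, no accelerated guarantee was known for that loop with $O(n)$ gradients per sub-problem.

Our assumptions on estimators follow the unified analyses of Hofmann et al. (2015) and Gorbunov et al. (2020). Using an earlier iterate as a comparison point is a device of last-iterate analysis (Shamir and Zhang, 2013). Our outer-loop potentials adapt those of Alvarez and Attouch (2001) and Beck and Teboulle (2009).

### 1.2 Overview of the Results

We never show that an individual sub-problem is solved accurately. We show that the total error is a small fraction of the total progress.

**Primal methods.** An unbiased method started at the center satisfies the inequality of an exact proximal step with a shorter step length, up to a variance term. If the memory is kept, Bregman divergences between recent iterates control this variance.

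**Dual methods.** If the lower bound is kept, the initial dual suboptimality is essentially a second difference of objective values. These differences telescope.

| Method | Start of each sub-problem | Budget | Outcome |
|---|---|---|---|
| SAGA, loopless SVRG (step $c/L$) | center, memory kept | one pass | optimal rate (Theorem 5) |
| MISO, SDCA | lower bound kept | $O(1)$ passes | optimal rate (Theorem 6) |
| SVRG (step of order $1/L$) | center, snapshot reset | up to $c\log n$ passes | can diverge (Theorem 8) |
| MISO | lower bound kept | one pass | can diverge (Theorem 9) |
| SAGA (step $1/(3L)$) | safeguarded extrapolation | one pass | can diverge (Theorem 9) |

Unless stated otherwise, $c$ and $C$ denote positive absolute constants. We have not optimized them, and the values given by our proofs are far from those used in practice.

## 2. The Proximal Inequality and its Approximate Variant

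Given an output $x_k$ for the $k$-th sub-problem, define

$$Q_k(u)=\tfrac12\|y_{k-1}-u\|^2-\tfrac12\|x_k-u\|^2 .$$

This function is affine, with gradient $x_k-y_{k-1}$. If $x_k$ minimizes $h_k$, then $h_k(x_k)\le f(u)+\kappa Q_k(u)$ for every $u$.

We relax this inequality by changing the coefficient of $Q_k$, allowing an error, and evaluating $h_k$ at a nearby point $r_k$. The algorithm does not need to identify $r_k$.

**Definition 1 (Certificate).** A certificate for a run consists of a number $\lambda\in[1/(8\kappa),1/\kappa]$, random points $r_k$, and numbers $\varepsilon_k,R_k\ge0$, with $r_0=x_0$ and $\varepsilon_0=0$, such that for all $k\ge1$,

$$\mathbb E h_k(r_k)\le f^*+\mathbb E Q_k(x^*)/\lambda+\varepsilon_k,\tag{S1}$$

$$\mathbb E h_k(r_k)+R_k\le \mathbb Ef(r_{k-1})+\mathbb E Q_k(r_{k-1})/\lambda+\varepsilon_k,\tag{S2}$$

$$\mathbb E\|x_k-r_k\|^2\le2\lambda\varepsilon_k.\tag{S3}$$

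Here $\varepsilon_k$ is the error of the step, and $R_k$ is a surplus that can pay for errors. We write

$$F_k=\mathbb Ef(r_k)-f^*,\quad U_k=\frac\kappa2\mathbb E\|r_k-y_{k-1}\|^2,\quad H_k=F_k+U_k,\quad V_k=\frac{\mathbb E\|x_k-x_{k-1}\|^2}{2\lambda},$$

with $U_0=V_0=0$. Thus $H_k=\mathbb Eh_k(r_k)-f^*$ for $k\ge1$. By (S3) and $\kappa\lambda\le1$,

$$\kappa\,\mathbb E\|x_k-y_{k-1}\|^2\le4(U_k+\varepsilon_k).\tag{3}$$

For the methods below, all these quantities are finite by induction on the iterations.

## 3. Fixed-Budget Catalyst

Throughout, $\mu>0$ means that $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, which is weaker than strong convexity. Put $q=\mu/(\mu+\kappa)$. Let $\tau_0=0$, and let $\tau_{k+1}>0$ solve $\tau_{k+1}^2-\tau_{k+1}=\tau_k^2$.

> **Algorithm 1 (Catalyst with a fixed budget).** Choose $x_0\in\operatorname{dom}\psi$ and set $y_0=x_0$. For $k=1,2,\dots$:
>
> 1. Run $T$ iterations of $\mathcal M$ on $h_k$, and let $x_k$ be the last iterate.
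> 2. Set $y_k=x_k+\beta_k(x_k-x_{k-1})$, where $\beta_k=\frac{1-\sqrt q}{1+\sqrt q}$ if $\mu>0$ and $\beta_k=\frac{\tau_k-1}{\tau_{k+1}}$ if $\mu=0$.

This is Algorithm 2 of LMH with their fixed-budget option and their extrapolation coefficients.

**Primal methods with memory.** At a point $z_t$ with memory $m_t$, such a method draws a gradient estimate $g_t$ and a new memory $m_{t+1}$. For a sub-problem with center $y$, it then sets

$$z_{t+1}=\arg\min_z\Big\{\langle g_t,z\rangle+\psi(z)+\frac\kappa2\|z-y\|^2+\frac1{2\eta}\|z-z_t\|^2\Big\}.\tag{4}$$

This is a proximal gradient step of length $\eta/(1+\eta\kappa)$ in which only $\nabla f_0$ is estimated.

Let $D(u,z)=f_0(u)-f_0(z)-\langle\nabla f_0(z),u-z\rangle$. We require a constant $\mathcal L$ such that $f_0$ is $\mathcal L$-smooth, an integer $T$, and a map $G$ into the Euclidean space containing the memory. For all $u,z$, and conditionally on the past, they must satisfy

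$$\|G(u)-G(z)\|^2\le2\mathcal L\,D(u,z),\tag{M1}$$

$$\mathbb Eg_t=\nabla f_0(z_t),\qquad \mathbb E\|g_t-\nabla f_0(z_t)\|^2\le\|m_t-G(z_t)\|^2,\tag{M2}$$

$$\mathbb E\|m_{t+1}-G(u)\|^2\le\Big(1-\frac1T\Big)\|m_t-G(u)\|^2+\frac1T\|G(z_t)-G(u)\|^2.\tag{M3}$$

We call $T$ iterations one *pass*. SAGA (Defazio et al., 2014) and loopless SVRG (Kovalev et al., 2020) have $\mathcal L=L$ and $T=n$. Appendix A verifies this and gives further examples.

**Dual methods.** Such a method maintains a proper closed convex function $\ell\le f$. Its iterate is the minimizer in

$$d(\ell,y)=\min_z\Big\{\ell(z)+\frac\kappa2\|z-y\|^2\Big\}.$$

Its budget has *contraction factor* $\theta$ if, on any sub-problem $h$ with center $y$, it turns $\ell$ into $\ell^+$ with

$$\mathbb E[h^*-d(\ell^+,y)]\le\theta\,[h^*-d(\ell,y)].\tag{5}$$

For MISO, we place the strong convexity $\mu\ge0$ in $\psi$ and take $\ell=\frac1n\sum_i\ell_i+\psi$ with affine $\ell_i\le f_i$. An iteration draws $i$ uniformly and replaces $\ell_i$ by $(1-\delta)\ell_i$ plus $\delta$ times the tangent of $f_i$ at the current iterate. In this notation, the tuning of Lin et al. (2015, 2018) is

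$$\kappa+\mu=\frac L{n+1},\qquad \delta=\frac{n(\kappa+\mu)}{2L}=\frac n{2(n+1)}.\tag{6}$$

**Warm starts.** Our positive results use the following rules.

> A primal method starts sub-problem $k$ at $z_0=y_{k-1}$ and keeps its memory. The initial memory is $G(x_0)$.
>
> A dual method keeps its lower bound $\ell$.

The primal starting point is the one in Section 3 of LMH, without their preliminary proximal step in the composite case. The dual rule is the one they use for MISO.

## 4. Convergence and Complexity Analysis

Define weights and an initial error by

$$a_k=\begin{cases}(1+\sqrt q/256)^k&\text{if }\mu>0,\\ \tau_k^2&\text{if }\mu=0,\end{cases}\qquad
E_0=\begin{cases}f(x_0)-f^*&\text{if }\mu>0,\\ f(x_0)-f^*+\kappa\|x_0-x^*\|^2&\text{if }\mu=0.\end{cases}$$

We have $\tau_k+\frac12\le\tau_{k+1}\le\tau_k+1$, so $\tau_k^2\ge k^2/4$. In both cases, $a_k\le a_{k+1}\le3a_k$ for $k\ge1$.

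### 4.1 Analysis of the Outer Loop

**Theorem 2 (Accumulation of errors).** There is an absolute constant $C_0$ such that every certificate satisfies, for all $k\ge1$,

$$\mathcal T_k:=a_k(H_k+V_k)+\sum_{j=1}^ka_j(U_j+R_j)\le C_0\Big(E_0+\sum_{j=1}^ka_j\varepsilon_j\Big).$$

*Proof.* Young's inequality, (3) and (S3) give

$$\frac{\mathbb E[Q_k(r_{k-1})-Q_k(x_{k-1})]}\lambda\le\frac\kappa8\mathbb E\|x_k-y_{k-1}\|^2+\frac{2\,\mathbb E\|r_{k-1}-x_{k-1}\|^2}{\kappa\lambda^2}\le\frac{U_k+\varepsilon_k}2+32\varepsilon_{k-1}.$$

With $B_k=U_k/2+R_k$, conditions (S2) and (S1) therefore imply

$$F_k+B_k\le F_{k-1}+\mathbb EQ_k(x_{k-1})/\lambda+2\varepsilon_k+32\varepsilon_{k-1},\tag{7}$$

$$F_k\le\mathbb EQ_k(x^*)/\lambda+\varepsilon_k.\tag{8}$$

**Case $\mu=0$.** Let $v_0=x_0$, $v_k=x_{k-1}+\tau_k(x_k-x_{k-1})$, and $W_k=\mathbb E\|v_k-x^*\|^2/(2\lambda)$. The definition of $\beta_k$ gives $v_{k-1}=\tau_ky_{k-1}-(\tau_k-1)x_{k-1}$. Since $Q_k$ is affine and $\tau_{k-1}^2+\tau_k=\tau_k^2$,

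$$\tau_{k-1}^2Q_k(x_{k-1})+\tau_kQ_k(x^*)=\tfrac12\|v_{k-1}-x^*\|^2-\tfrac12\|v_k-x^*\|^2 .$$

Multiply (7) by $\tau_{k-1}^2$ and (8) by $\tau_k$, add, and sum over the iterations. This yields

$$a_kF_k+W_k+\sum_{j=2}^ka_{j-1}B_j\le4\kappa\|x_0-x^*\|^2+34\sum_{j=1}^ka_j\varepsilon_j.$$

Since $Q_1(x_0)\le0$, (7) also gives $B_1\le F_0+2\varepsilon_1$. Finally, $x_{k-1}$ is a convex combination of $v_0,\dots,v_{k-1}$ with deterministic weights, so $a_kV_k\le4\max_{j\le k}W_j$. These three bounds prove the claim.

**Case $\mu>0$.** Here $\beta_k=\beta$, with $\sqrt q\le1-\beta\le2\sqrt q$. Set $x_{-1}=x_0$ and

$$X_k=\frac{\mathbb E\|x_k-x^*\|^2}{2\lambda},\qquad P_k=X_k-\beta X_{k-1},\qquad Z_k=F_k+V_k+\varepsilon_k.$$

Expanding the squares gives

$$\frac{\mathbb EQ_k(x_{k-1})}\lambda=\beta^2V_{k-1}-V_k,\qquad \frac{\mathbb EQ_k(x^*)}\lambda=P_{k-1}-P_k+\beta(1+\beta)V_{k-1}.$$

By (3), we also have

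$$V_k\le2V_{k-1}+32(U_k+\varepsilon_k).\tag{9}$$

Quadratic growth and (S3) give $X_k\le 2F_k/(\mu\lambda)+2\varepsilon_k\le16(F_k+\varepsilon_k)/q$. Hence

$$|P_k|\le(1-\beta)X_k+2\sqrt{X_kV_k}+V_k\le36Z_k/\sqrt q.$$

Put $\gamma=\sqrt q/128$ and $\Lambda_k=Z_k+\gamma P_k$, so that $Z_k/2\le\Lambda_k\le2Z_k$. Add (7), $\gamma$ times (8), and $\gamma$ times (9). Since $\beta^2+4\gamma\le1$ and $32\gamma\le1/4$,

$$\Lambda_k+\gamma Z_k+B_k/2\le\Lambda_{k-1}+4\varepsilon_k+32\varepsilon_{k-1}.$$

The left side is at least $(1+\gamma/2)\Lambda_k+B_k/2$. Multiplying by $a_{k-1}$ and summing gives

$$\frac{a_kZ_k}2+\frac12\sum_{j=1}^ka_{j-1}B_j\le2F_0+36\sum_{j=1}^ka_j\varepsilon_j,$$

which proves the claim. ∎

### 4.2 Analysis of the Warm Starts

#### 4.2.1 Primal Methods

Let $\bar x_k$ be the average of the iterates $z_1,\dots,z_T$ of pass $k$. It serves only as an output.

**Proposition 3 (Certificate for one pass).** Assume (M1)–(M3), $1/7\le\eta\kappa T\le1$, and $\theta:=\sqrt{\eta\mathcal L}\le1/2$. Then the run has a certificate with

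$$\varepsilon_k\le88\,\theta\sum_{j=1}^k(3/4)^{k-j}R_j,\tag{10}$$

$$\mathbb Ef(\bar x_k)-f^*\le e\,(F_{k-1}+2V_{k-1}+2\varepsilon_{k-1}+\varepsilon_k).\tag{11}$$

*Proof.* Set

$$\lambda=\frac{1-(1+\eta\kappa)^{-T}}\kappa,\qquad \omega_t=\frac{\eta\kappa(1+\eta\kappa)^t}{(1+\eta\kappa)^T-1}.$$

Then $1/8\le\kappa\lambda\le1$. The weights $\omega_0,\dots,\omega_{T-1}$ sum to one and lie in $[1/(eT),e/T]$. Moreover,

$$\omega_T/\eta=1/\lambda,\qquad \omega_0/\eta=1/\lambda-\kappa.\tag{12}$$

Fix $k$ and condition on everything before pass $k$, including $r=r_{k-1}$. Sums over $t$ run from $0$ to $T-1$. Put

$$A_t=\mathbb Eh_k(z_{t+1}),\qquad J_t=\mathbb E[D(r,z_t)+D(z_{t+1},z_t)],$$

$$\bar A=\sum_t\omega_tA_t,\qquad \bar J=\sum_t\omega_tJ_t,\qquad \mathcal N=\eta\sum_t\omega_t\,\mathbb E\|g_t-\nabla f_0(z_t)\|^2.$$

**The proximal inequality.** Sum Lemma 10 with weights $\omega_t$. The distances telescope. Because $z_0=y_{k-1}$, the initial distance combines with the quadratic term in $h_k(u)$, and (12) gives

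$$\bar A\le f^*+\mathbb EQ_k(x^*)/\lambda+\mathcal N,\qquad \bar A+\bar J\le f(r)+\mathbb EQ_k(r)/\lambda+\mathcal N.\tag{13}$$

**Choice of $r_k$.** Let $s$ be the first index minimizing $A_s+\theta J_s$, and put $r_k=z_{s+1}$. The index $s$ is determined before the pass begins. By minimality,

$$A_s+\theta J_s\le\bar A+\theta\bar J,\qquad A_t-A_s\ge-\theta J_t\quad\text{for all }t.\tag{14}$$

For $t>s$, Lemma 10 applies with $u=r_k$. Summing over these indices gives

$$\sum_{t>s}\omega_t(A_t-A_s)+\frac{\mathbb E\|x_k-r_k\|^2}{2\lambda}\le\mathcal N.$$

By (14), $\mathbb E\|x_k-r_k\|^2\le2\lambda(\mathcal N+\theta\bar J)$. Together with (13) and (14), this proves (S1)–(S3), where $\varepsilon_k$ and $R_k$ are the unconditional expectations

$$\varepsilon_k=\mathbb E[\mathcal N+\theta\bar J],\qquad R_k=\mathbb E[\bar J+\theta J_s].$$

**The variance.** Let $M_t=\mathbb E\|m_t-G(r)\|^2$ and $\Delta_t=\mathbb E\|G(z_t)-G(r)\|^2$, again conditionally. By (M1), $\Delta_t\le2\mathcal LJ_t$ and $\Delta_{t+1}\le4\mathcal LJ_t$. Thus $\bar\Delta:=\frac1T\sum_t\Delta_t\le2e\mathcal L\bar J$. By (M3),

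$$\frac1T\sum_tM_t\le M_0+\bar\Delta,\qquad M_T\le M_0/e+\bar\Delta.$$

By (M2), the variance at time $t$ is at most $2M_t+2\Delta_t$. Therefore

$$\mathcal N\le e\eta(2M_0+4\bar\Delta)\le6\eta M_0+60\theta^2\bar J,$$

$$\mathbb E\|m_T-G(r_k)\|^2\le2M_T+2\Delta_{s+1}\le\tfrac34M_0+11\mathcal L\bar J+8\mathcal LJ_s.$$

Let $b_k$ be the unconditional expectation of $\eta\|m_T-G(r_k)\|^2$, with $b_0=0$. Since the memory is kept, $\eta M_0$ has expectation $b_{k-1}$. Hence

$$\varepsilon_k\le6b_{k-1}+61\theta R_k,\qquad b_k\le\tfrac34b_{k-1}+11\theta R_k.$$

Unrolling proves (10).

**The output.** Convexity, $f^*\le f\le h_k$ and $1/T\le e\omega_t$ give $\mathbb Ef(\bar x_k)-f^*\le e(\bar A-f^*)$. Now use the second inequality of (13) with

$$Q_k(r)\le\|y_{k-1}-x_{k-1}\|^2+\|x_{k-1}-r\|^2.$$

Taking expectations proves (11). ∎

#### 4.2.2 Dual Methods

Let $\ell^k$ be the lower bound after sub-problem $k$, and let $\Gamma=h_1^*-d(\ell^0,x_0)$ be the initial dual suboptimality.

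**Proposition 4 (Certificate for a dual method).** Under (5), the choices

$$\lambda=1/\kappa,\qquad r_k=\arg\min h_k,\qquad R_k=0,\qquad\varepsilon_k=\mathbb E[h_k^*-d(\ell^k,y_{k-1})]$$

form a certificate. It satisfies $\varepsilon_1\le\theta\Gamma$ and, for $k\ge1$,

$$\varepsilon_{k+1}\le\theta\big[H_{k+1}-H_k-\beta_k(H_k-H_{k-1})+8U_k+10\varepsilon_k+\varepsilon_{k-1}\big].\tag{15}$$

*Proof.* Write $d_k=d(\ell^k,y_{k-1})$. Since $\ell^k\le f$, strong convexity gives $h_k(u)\ge d_k+\frac\kappa2\|u-x_k\|^2$ for every $u$. Taking $u=x^*$, $r_{k-1}$ and $r_k$ proves (S1)–(S3). The bound on $\varepsilon_1$ is (5).

The vector $\xi=\kappa(y_{k-1}-x_k)$ is a subgradient of $\ell^k$ at $x_k$, so

$$f(u)\ge\ell^k(u)\ge d_k-\frac{\|\xi\|^2}{2\kappa}+\langle\xi,u-x_k\rangle.\tag{16}$$

Adding $\frac\kappa2\|u-y_k\|^2$ and minimizing over $u$ gives

$$d(\ell^k,y_k)\ge d_k-\frac{\|\xi\|^2}\kappa+\beta_k\langle\xi,x_k-x_{k-1}\rangle.$$

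Taking $u=r_{k-1}$ in (16) and applying Young's inequality gives

$$\langle\xi,x_k-x_{k-1}\rangle\ge d_k-f(r_{k-1})-\frac{\|\xi\|^2}\kappa-\frac\kappa2\|r_{k-1}-x_{k-1}\|^2.$$

We have $\mathbb Ed_k=f^*+H_k-\varepsilon_k$ and $\mathbb Ef(r_{k-1})\le f^*+H_{k-1}$. Also, $\mathbb E\|\xi\|^2/\kappa\le4(U_k+\varepsilon_k)$ by (3). Since $0\le\beta_k\le1$, the bracket in (15) bounds $\mathbb E[h_{k+1}^*-d(\ell^k,y_k)]$. Now apply (5). ∎

### 4.3 Global Complexity Analysis

**Theorem 5 (One pass suffices for primal methods).** There are absolute constants $c,C$ such that the following holds. Assume (M1)–(M3), $\eta\le c/\mathcal L$, and $1/7\le\eta\kappa T\le1$. Then Algorithm 1, with one pass per sub-problem, satisfies

$$\mathbb Ef(\bar x_k)-f^*\le CE_0/a_k\qquad\text{for all }k\ge1.$$

If $\mu>0$, we also have $\mathbb E\|x_k-x^*\|^2\le C(\mu^{-1}+\kappa^{-1})E_0/a_k$.

*Proof.* For $j\ge1$, the ratio $a_{j+i}/a_j$ is at most $(257/256)^i$ when $\mu>0$, and at most $(1+i)^2$ when $\mu=0$. Thus (10) gives

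$$\sum_{j=1}^ka_j\varepsilon_j\le C_1\theta\sum_{j=1}^ka_jR_j\le C_1\theta\,\mathcal T_k$$

for an absolute constant $C_1$. Choose $c\le1/4$ such that $C_0C_1\sqrt c\le1/2$. Theorem 2 then gives $\mathcal T_k\le2C_0E_0$, and hence $\sum_{j\le k}a_j\varepsilon_j\le E_0$.

The first claim now follows from (11). The second follows from $\mathbb E\|x_k-x^*\|^2\le4F_k/\mu+4\varepsilon_k/\kappa$. ∎

For $\mu>0$ and $\eta=c/\mathcal L$, every method in this class therefore needs $O(T+\sqrt{T\mathcal L/\mu})$ iterations per digit of accuracy.

**Theorem 6 (A constant contraction suffices for dual methods).** There are absolute constants $c,C$ such that, if (5) holds with $\theta\le c$, then for all $k\ge1$,

$$\mathbb E[h_k^*-f^*]+\mathbb E[h_k^*-d(\ell^k,y_{k-1})]\le C(E_0+\Gamma)/a_k.$$

*Proof.* The left side is $H_k+\varepsilon_k$. Put $c_j=a_j$ if $\mu>0$, and $c_j=\tau_j\tau_{j+1}$ if $\mu=0$. In both cases, $a_j\le c_j\le a_{j+1}$. For $j\ge1$, we claim that

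$$c_{j-1}-(1+\beta_j)c_j+\beta_{j+1}c_{j+1}\le0.\tag{17}$$

If $\mu>0$, the left side equals $a_{j-1}(1-a_1)(1-\beta a_1)$, and $1\le a_1\le1/\beta$. If $\mu=0$, then $\beta_jc_j=\tau_{j-1}^2$, so the left side equals $\tau_j(1-\tau_{j+1}+\tau_{j-1})\le0$.

Since $H_j\ge0$ and $\beta_1c_1\le1$, summation by parts and (17) give

$$\sum_{j=1}^{k-1}c_j\big[H_{j+1}-H_j-\beta_j(H_j-H_{j-1})\big]\le a_kH_k+H_0.$$

Multiply (15), at index $j$, by $c_j$ and sum. Including $\varepsilon_1\le\theta\Gamma$, we find that $\mathcal E_k=\sum_{j\le k}a_j\varepsilon_j$ satisfies

$$\mathcal E_k\le C_2\theta\,(\Gamma+E_0+\mathcal T_k+\mathcal E_k)$$

for an absolute constant $C_2$. By Theorem 2, $\mathcal T_k\le C_0(E_0+\mathcal E_k)$. If $C_2(1+C_0)\theta\le1/2$, then $\mathcal E_k\le E_0+\Gamma$ and $\mathcal T_k\le2C_0(E_0+\Gamma)$. ∎

**Corollary 7 (Finite sums).** For problem (2), consider either of the following algorithms.

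1. Catalyst with SAGA or loopless SVRG, one pass per sub-problem, $\kappa=\hat L/n$, and $1/(3\hat L)\le\eta\le1/\hat L$. Here $\hat L$ is a sufficiently large absolute multiple of $L$. Put $\Delta=f(x_0)-f^*$.
2. Catalyst with MISO, the tuning (6) with $L>(n+1)\mu$, and a sufficiently large absolute number of passes per sub-problem. Output the average over one extra pass on the last sub-problem. Put $\Delta=f(x_0)-f^*+\Gamma$.

Each reaches expected error $\epsilon\le\Delta/2$ with an expected number of component gradients of order

$$\Big(n+\sqrt{\frac{nL}\mu}\Big)\log\frac\Delta\epsilon\quad\text{if }\mu>0,\qquad n\sqrt{\frac\Delta\epsilon}+\|x_0-x^*\|\sqrt{\frac{nL}\epsilon}\quad\text{if }\mu=0.$$

*Proof.* The first case is Theorem 5. For the second, Lemma 11 and $\delta\ge1/4$ show that $P$ passes have contraction factor at most $e^{-P/8}$, so Theorem 6 applies. Summing Lemma 11 over the extra pass shows that its average $\hat x$ satisfies $\mathbb E[h_k(\hat x)-h_k^*]\le8\varepsilon_k$. Hence $\mathbb Ef(\hat x)-f^*\le H_k+8\varepsilon_k$. ∎

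For $L/\mu\ge n$, the first bound has the order of the lower bound of Woodworth and Srebro (2016). For $\mu=0$, the first term is dominated by the second once $\Delta=O(\kappa\|x_0-x^*\|^2)$. One preliminary sub-problem, solved with logarithmically many passes, provides such a start.

## 5. When a Fixed Budget Fails

The examples below are one-dimensional, with $x^*=0$ and $x_0=1$. In them, $L$ and $\mu$ are valid bounds on the smoothness and strong convexity. Both can be made exact by adding decoupled coordinates initialized at their optimum.

### 5.1 Resetting the Snapshot

Consider SVRG with step (4), $\psi=0$, and epochs of length $N$. Each epoch starts at its snapshot. It returns its last iterate, or the average of its iterates, as the next snapshot, and $x_k$ is the point returned by the final ep. The first snapshot of sub-problem $k$ is $y_{k-1}$, following the fixed-budget warm start of LMH.

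**Theorem 8 (SVRG needs logarithmically many epochs).** For each $A\ge1$, there are constants $c,C,s_0>0$, depending only on $A$, with the following property. Suppose that $n$ is even and

$$\eta L\le3/2,\qquad\eta\kappa N\le A,\qquad0<q\le1/9,\qquad s:=\eta L\sqrt N\ge s_0.$$

Then there is a $\mu$-strongly convex instance of (2) on which Catalyst, with $P\le1+c\log s$ epochs per sub-problem, satisfies

$$\mathbb P\big(|x_{2j-1}|\ge s^{j/5}\big)\ge(1-C/\sqrt s)^j\qquad\text{for all }j\ge1.$$

In particular, $\mathbb Ef(x_{2j-1})$ grows geometrically.

*Proof.* Put $\nu=64A/(\eta N)$, so that $\nu\ge64\kappa\ge\mu$. For large $s$, we have $\nu\le L/4$. Define

$$f_i(x)=\frac\nu2x^2+\begin{cases}\frac L4\max(x,0)^2&\text{if }i\text{ is odd},\\0&\text{if }i\text{ is even}.\end{cases}\tag{18}$$

Let $\chi=(1-\eta\nu)/(1+\eta\kappa)$, which lies in $(0,1)$ for large $s$.

If the center $y$ is negative, all inner iterates are negative and the gradient estimate is exact. Each step contracts toward $\kappa y/(\kappa+\nu)$ by the factor $\chi$. The output is therefore $\vartheta y$, where

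$$0\le\vartheta\le\frac\kappa{\kappa+\nu}+\frac1N\sum_{t=1}^N\chi^t\le\frac1{65}+\frac1{64}\le\frac1{32}.$$

If $y$ is positive, call the sub-problem *explosive* when its output is at most $-(s^{1/4}-1)y$. By Lemma 12, this has conditional probability at least $1-C/\sqrt s$.

If the first sub-problem is explosive, then $x_1\le-s^{1/5}$. Now suppose that $x_k<0$ and $|x_k|\ge|x_{k-1}|$. Then $3x_k\le y_k\le x_k$, so $x_k/8\le x_{k+1}\le0$. Since $q\le1/9$ gives $\beta\ge1/2$,

$$y_{k+1}=(1+\beta)x_{k+1}-\beta x_k\ge|x_k|/4.$$

If sub-problem $k+2$ is explosive, then $x_{k+2}\le-s^{1/5}|x_k|$ for large $s$, and the argument repeats. Induction over odd $k$ proves the theorem. ∎

For $N$ of order $n$ and $\eta$ of order $1/L$, the budget must therefore be $\Omega(n\log n)$. At fixed $q$, this is the order given by Corollary 16 of LMH. With one pass and $\eta\kappa n=O(1)$, avoiding divergence requires $\eta=O(1/(L\sqrt n))$. Loopless SVRG with an inherited snapshot has neither restriction, by Theorem 5.

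### 5.2 Extrapolating the Starting Point

In their experiments, LMH initialize sub-problem $k+1$ using

$$w_k=x_k+(1-q)(y_k-y_{k-1}).\tag{19}$$

For MISO on quadratics, this is the effect of keeping the lower bound. For one-pass SAGA with $\psi\neq0$, they apply one proximal gradient step of length $1/(L+\kappa)$ to $w_k$. They then start from that point or from $x_k$, whichever has the smaller value of $h_{k+1}$. We call this the *safeguarded start*, and take $w_0=x_0$ for it.

**Theorem 9 (Divergence of two published one-pass settings).** There is an absolute $q_0>0$ such that, for $n\ge2$ and $0<q\le q_0$, each of the following algorithms has a quadratic instance on which $\mathbb Ef(x_k)$ is unbounded.

1. One-pass Catalyst-MISO with the tuning (6) and initial lower bounds $\ell_i=0$.
2. One-pass Catalyst-SAGA with step (4), the safeguarded start, $1/7\le\eta\kappa n\le1/3$, and $\kappa\le L/(n+1)$.

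For small $q$, the second case includes the step $1/(3L)$ and the value of $\kappa$ used by LMH.

*Proof.* Fix a small absolute $\sigma>0$ and put $q_0=\sigma^6$. In each case, we choose $\nu$ so that the minimizer of $h_{k+1}$ is $\hat z_k=(1-\sigma^2)y_k$.

For MISO, take $f_i=\nu x^2/2$ and $\psi=\mu x^2/2$, with $\kappa+\mu+\nu=\kappa/(1-\sigma^2)$. If $\bar g$ is the average slope of the $\ell_i$, the iterate is $z=(\kappa y-\bar g)/(\kappa+\mu)$. Changing the center therefore gives (19), and $w_0=1-q$.

One iteration changes $\bar g$ by $(\delta/n)(\nu z-\bar g)$ in expectation. The expected iterates thus obey $x_{k+1}-\hat z_k=\varrho(w_k-\hat z_k)$, with

$$\varrho=\Big(1-\frac{1-q}{2(n+1)(1-\sigma^2)}\Big)^n.$$

At $\sigma=q=0$, this lies in $[e^{-1/2},e^{-1/4}]$.

For SAGA, take $f_i=0$ and $\psi=\nu x^2/2$, with $\kappa+\nu=\kappa/(1-\sigma^2)$. Then $\nu\ge\mu$, and the method is deterministic. When the extrapolated point is selected, the same relation holds with

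$$\varrho=\frac L{L+\kappa+\nu}\,\big(1+\eta(\kappa+\nu)\big)^{-n}.$$

At $\sigma=0$, this lies in $[\frac34e^{-1/3},\frac78]$. When $x_k$ is selected, we have $|x_k-\hat z_k|\le|w_k-\hat z_k|$ and $|x_{k+1}-\hat z_k|\le\varrho|w_k-\hat z_k|$.

In both cases, $\varrho\in[0.51,0.9]$ for small $\sigma$, uniformly in $n$. Lemma 13 shows that $\mathbb Ex_k$ is unbounded, and Jensen's inequality concludes. ∎

## 6. Conclusion

Catalyst needs no stopping criterion and no logarithmic overhead for primal methods with inherited memory or for linearly convergent dual methods. The errors of a fixed budget can be charged to the progress of the outer loop. A linear rate for $\mathcal M$ is not enough for this, as the SVRG example shows.

Several questions remain open. We do not know the largest admissible step size in Theorem 5, or the smallest sufficient number of passes for MISO. Our results also do not cover the biased estimator of SAG, or SVRG with the safeguarded start and step $1/L$.

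## Appendix A. Useful Lemmas

**Lemma 10 (One primal step).** Let $\eta\mathcal L\le1/4$, let $h$ be the current sub-problem, and let $u\in\operatorname{dom}\psi$ be known at time $t$. Conditionally on the past, step (4) satisfies

$$\mathbb E\Big[h(z_{t+1})-h(u)+\frac{1+\eta\kappa}{2\eta}\|z_{t+1}-u\|^2+D(u,z_t)+D(z_{t+1},z_t)\Big]\le\frac{\|z_t-u\|^2}{2\eta}+\eta\,\mathbb E\|g_t-\nabla f_0(z_t)\|^2.$$

*Proof.* Put $\xi=g_t-\nabla f_0(z_t)$. The objective in (4) is $(\kappa+1/\eta)$-strongly convex. Comparing its values at $u$ and $z_{t+1}$ shows that the bracket is at most

$$\frac{\|z_t-u\|^2}{2\eta}+2D(z_{t+1},z_t)-\frac{\|z_{t+1}-z_t\|^2}{2\eta}+\langle\xi,u-z_{t+1}\rangle.$$

Smoothness gives $2D(z_{t+1},z_t)\le\|z_{t+1}-z_t\|^2/(4\eta)$. Young's inequality gives $\langle\xi,z_t-z_{t+1}\rangle\le\eta\|\xi\|^2+\|z_{t+1}-z_t\|^2/(4\eta)$. Finally, $\mathbb E\langle\xi,u-z_t\rangle=0$. ∎

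The next lemma is the standard estimate for MISO (Lin et al., 2015). We include its proof for completeness.

**Lemma 11 (One MISO step).** Under (6), let $z$ be the current iterate and $d$ the current dual value. The next dual value satisfies

$$\mathbb Ed^+-d\ge\frac\delta{2n}\big(h(z)-d\big)\ge\frac\delta{2n}(h^*-d).$$

*Proof.* Let $e_i=f_i(z)-\ell_i(z)$ and $\xi_i=\nabla f_i(z)-\nabla\ell_i$. The function $f_i-\ell_i$ is nonnegative and $L$-smooth, so $\|\xi_i\|^2\le2Le_i$. If $i$ is drawn, strong convexity gives

$$d^+\ge d+\frac\delta ne_i-\frac{\delta^2\|\xi_i\|^2}{2n^2(\kappa+\mu)}\ge d+\frac\delta{2n}e_i.$$

The average of the $e_i$ is $h(z)-d$. ∎

SDCA replaces $\ell_i$ by the affine lower bound that maximizes $d^+$, so it satisfies the same inequality.

**Examples satisfying (M1)–(M3).** A convex $L$-smooth function $\phi$ satisfies $\|\nabla\phi(u)-\nabla\phi(z)\|^2\le2LD_\phi(u,z)$, where $D_\phi$ is its Bregman divergence. This gives (M1) in each case below. The memory consists of the stored gradient information, scaled in the same way as $G$.

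- *SAGA and loopless SVRG.* Take $G=(\nabla f_i/\sqrt n)_i$, $\mathcal L=L$, and $T=n$. Bounding a variance by a second moment gives (M2). Each stored gradient is refreshed with probability $1/n$, which gives (M3).
- *Coordinate SEGA* (Hanzely et al., 2018). For $L$-smooth $f_0$, take $G=\sqrt p\,\nabla f_0$, $\mathcal L=pL$, and $T=p$. The same argument applies to coordinates.
- *DIANA* (Mishchenko et al., 2019), with independent unbiased compressors of relative variance $\omega$. Take $G=(\sqrt\omega\,\nabla f_i/n)_i$, $\mathcal L=(1+\omega/n)L$, $T=\lceil1+\omega\rceil$, and memory step $1/T$. Independence gives (M2). The new memory has mean $m_t+(G(z_t)-m_t)/T$ and variance at most $(T-1)\|G(z_t)-m_t\|^2/T^2$, which gives (M3).

## Appendix B. Proofs of Auxiliary Results

**Lemma 12 (SVRG at a positive center).** In the setting of Theorem 8, on instance (18), the output for a center $y>0$ is at most $-(s^{1/4}-1)y$ with probability at least $1-C/\sqrt s$.

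*Proof.* By homogeneity, take $y=1$. Put $a=\eta L/4=s/(4\sqrt N)\le3/8$. Since $N\ge(2s/3)^2$, for large $s$ we have $\eta\nu\le\min(a,1/4)$ and $\eta\kappa\le1$.

**The first epoch.** The variables $X_t=1-z_t$ satisfy $X_0=0$ and

$$X_{t+1}=\chi X_t+\zeta_t,\qquad\zeta_t=\frac{\eta\nu+a\big(1-2b_t\min(X_t,1)\big)}{1+\eta\kappa},$$

where the $b_t$ are independent fair bits. Extend this chain to time $N+1$.

Both update maps are nondecreasing and send $0$ to a positive number. Hence $X_t\ge0$, and $X_t$ is stochastically nondecreasing in $t$. Conditionally on $X_t$, we have $|\zeta_t|\le2a$, $\mathbb E\zeta_t\ge0$, and $\mathbb E\zeta_t^2\ge a^2/8$.

Let $Y_t=\max(X_t-1,0)$. Direct computation for $X_t\ge1$, and monotonicity for $X_t<1$, give

$$X_{t+1}-1\le Y_t+\frac{a(1-2b_t)}{1+\eta\kappa}.$$

Thus $\mathbb EY_t^2\le a^2t$, and $\mathbb EX_t\le s$ for $t\le N+1$.

Put $M=2\sqrt s$ and $\phi(x)=\int_0^x\min(u,M+1)\,du$. This function is convex, nondecreasing, $(M+1)$-Lipschitz, and quadratic on $[0,M+1]$. Expanding it at $\chi X_t$ gives

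$$\mathbb E[\phi(X_{t+1})\mid X_t]\ge\phi(X_t)-(M+1)(1-\chi)X_t+\frac{a^2}{16}\mathbf 1_{\{X_t\le M\}}.$$

Sum over $t=1,\dots,N$ and use $1-\chi\le65A/N$ to obtain

$$\pi:=\frac1N\sum_{t=1}^N\mathbb P(X_t\le M)\le\frac{256(1+65A)(M+1)}s.$$

Stochastic monotonicity gives $\mathbb P(X_N\le M)\le\pi$. By Markov's inequality, at least half of the $X_t$ exceed $M$ with probability at least $1-2\pi$. For either output rule, the epoch therefore returns a point with $1-z\ge\sqrt s$, with probability at least $1-C/\sqrt s$.

**Later epochs.** While the snapshot and the iterate are nonpositive, the estimate is exact and $X_{t+1}\ge\chi X_t$. Moreover, $\chi^N\ge e^{-129A}$. If $P-1\le(\log s)/(516A)$, induction shows that $1-z\ge s^{1/4}$ throughout the remaining epochs. ∎

**Lemma 13 (Instability of the extrapolated start).** Let $\varrho\in[0.51,0.9]$, let $\sigma>0$ be sufficiently small, and let $0<q\le\sigma^6$. Let $x_0=x_{-1}=1$. Define $y_k$ as in Algorithm 1, put $\hat z_k=(1-\sigma^2)y_k$, and define $w_k$ by (19) for $k\ge1$, with $|w_0-\hat z_0|\le\sigma^2$. Suppose that for each $k\ge0$, either

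$$x_{k+1}-\hat z_k=\varrho(w_k-\hat z_k),$$

or both $|x_k-\hat z_k|\le|w_k-\hat z_k|$ and $|x_{k+1}-\hat z_k|\le\varrho|w_k-\hat z_k|$. Then $x_k^2+x_{k-1}^2$ grows at least geometrically.

*Proof.* At step $k$, write

$$X=\sigma x_k,\qquad v=x_k-x_{k-1},\qquad u=\frac{w_k-\hat z_k}{\sigma^2},\qquad\zeta=\frac{x_{k+1}-\hat z_k}{\sigma^2},$$

and use a superscript $+$ for step $k+1$. In linear relations, $O(\sigma^j)$ denotes a term bounded by $C\sigma^j\|(X,v,u)\|$. In quadratic relations, the norm is squared.

We have $|\zeta|\le\varrho|u|$, $1-\beta\le2\sigma^3$, and $\sigma^2u^+=\sigma^2\zeta+(\sigma^2-q)(y_{k+1}-y_k)$. It follows that

$$v^+=v-\sigma X+\sigma^2(\zeta-v)+O(\sigma^3),$$

$$X^+=X+\sigma v-\sigma^2X+O(\sigma^3),\qquad u^+=\zeta+v+O(\sigma).$$

In the first alternative, $\zeta=\varrho u$. In the second, $|\hat z_k-x_k|\le\sigma^2|u|$ forces $v=O(\sigma)$. In both, $v\zeta=\varrho vu+O(\sigma)$. With $S=X^2+v^2$, we obtain

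$$S^+-S=\sigma^2(2\varrho vu-S)+O(\sigma^3),$$

$$(vu)^+-vu=v^2-(1-\varrho)vu+O(\sigma),\qquad(Xv)^+-Xv=\sigma(v^2-X^2)+O(\sigma^2).$$

Put $r=\varrho/(1-\varrho)\in[1.04,9]$. These three relations show that $S+2r\sigma^2vu-r\sigma Xv$ increases by at least

$$(r-1)\sigma^2S-C_3\sigma^3(S+u^2)$$

for an absolute constant $C_3\ge1$. For small $\sigma$, Young's inequality also gives $(u^+)^2\le0.9u^2+CS$. Therefore

$$\Phi=S+2r\sigma^2vu-r\sigma Xv-10C_3\sigma^3u^2$$

satisfies $\Phi^+-\Phi\ge\sigma^2S/50$ and $\Phi\le2S$ for small $\sigma$. Initially, $\Phi\ge\sigma^2-10C_3\sigma^3>0$. Thus $\Phi$ grows by a factor of at least $1+\sigma^2/100$ per step, and $S\ge\Phi/2$. ∎
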